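# A Rank–Magnitude Lower Bound for Matrix Completion Methods in Index Coding

Claude

*Autonomous unpublished manuscript*

***Abstract*—Linear index codes can be designed by completing a real matrix to low rank with alternating projections (AP), or with the faster QR-based variant QRS. We show how far such methods can be improved in the worst case. For every $\delta\in(0,1/3)$ and all sufficiently large $n$, we construct an $n$-user instance with symmetric side information that has a linear code of length at most $n^\delta$ over every field. However, every real matrix of rank at most $n^{1/3-\delta}$ that matches its known entries within Frobenius error $\sqrt n/2$ has an entry of magnitude above $2^{n^c}$, where $c=c(\delta)>0$. Consequently, AP and QRS, started at the identity, need at least $2^{n^c}$ iterations to reach this rank and error. The same holds for any other rule for choosing the projection subspace. A second choice of parameters gives instances with codes of polylogarithmic length on which no polynomial number of iterations reaches this rank and error. No complexity assumption is used.**

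***Index Terms*—Alternating projection, index coding, lower bounds, matrix completion, minrank.**

## I. Introduction

A server holds packets $X_1,\dots,X_n$ and broadcasts to $n$ users. User $i$ wants $X_i$ and has cached some of the other packets. Index coding asks for the shortest broadcast from which all users can decode [1]. For example, suppose that three users have cached $X_2$, $X_3$ and $X_1$, respectively. Then the two packets $X_1-X_2$ and $X_2-X_3$ serve all three.

Let $\Omega$ consist of the diagonal and the pairs $(i,j)$ such that user $i$ has not cached $X_j$. Let $\mathcal P_\Omega$ set all entries outside $\Omega$ to zero. A *completion* is a matrix $\mathbf M$ with $\mathcal P_\Omega(\mathbf M)=\mathbf I$. The least rank of a completion, called the minrank, is the optimal length of a scalar linear code [2]. Numerical methods work over $\mathbb R$ and allow a tolerance:

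$$\min_{\mathbf M\in\mathbb R^{n\times n}}\operatorname{rank}(\mathbf M)\quad\text{s.t.}\quad \operatorname{err}(\mathbf M):=\|\mathcal P_\Omega(\mathbf M)-\mathbf I\|_F\le\epsilon. \tag{1}$$

Huang and El Rouayheb [3] applied AP to this task and asked when it admits guarantees. Asadi, Aziznejad, Amerimehr and Amini [4] gave a conditional linear convergence theorem for AP. They also introduced QRS, which chooses the projection subspace more cheaply. Further convergence rates for alternating projections appear in [5]. It is natural to ask whether a better subspace, a better analysis or a looser tolerance could make such methods reach a nearly optimal rank quickly on all instances.

The known hardness results for minrank and for completion with bounded entries [6]–[8] rest on complexity assumptions. We study an unconditional obstacle, namely the size of the entries that a low-rank solution must have. Two earlier lines of work are closest to ours.

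- Point configurations can require doubly exponential coordinates [9]. This concerns exact realizations in a fixed dimension, whereas an approximation algorithm for (1) may both raise the rank and violate the constraints.
- Beigel's function with weights $(-2)^k$ [10] leads to matrices with low sign-rank and small margin [11]; see also [12]. These bounds hold in every dimension. They cannot exceed a polynomial in the matrix size, because every $n\times n$ sign matrix has margin at least $1/\sqrt n$.

We make two contributions. First, we construct index coding instances that force entries of size $2^{n^c}$, even if the rank may exceed the optimum by a factor of almost $n^{1/3}$ and the error may be half that of the zero matrix. To our knowledge, no superpolynomial bound on the entries was known for index coding with a polynomial relaxation of the rank. Second, we determine, up to a constant in the exponent, the number of iterations that the best projection method needs on these instances.

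The proof uses Beigel's weights and his scale-by-scale argument [10], [11]. It also uses Razborov's idea that averaging a matrix over intersection sizes gives nearly a low-degree polynomial [13]. These yield an exponentially large instance. We show that its lower bound survives random sampling down to $n$ users, which is what makes the forced entries superpolynomial in $n$. The sampling step adapts the Kleitman–Winston container algorithm [14], which Blais and Seth applied to constraint satisfaction [15]. Subsampling theorems with logarithmic dependence on the alphabet size appear in [16], [17].

Section II describes the algorithms and the instance. Section III states the lower bounds, and Section IV concludes. The main proof is in the Appendix.

## II. Algorithms and Instance

### A. The AP and QRS algorithms

We call an iteration of the form

$$\mathbf B_k=\mathbf Q_k\mathbf Q_k^T\mathbf A_k,\qquad \mathbf A_{k+1}=\mathbf I+\mathcal P_{\Omega^c}(\mathbf B_k) \tag{2}$$

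a *projection method*. Here $\mathbf Q_k$ is any matrix with orthonormal columns. It may be random, and we do not limit the work spent on finding it.

In [4], AP takes the leading left singular vectors of $\mathbf A_k$, and QRS performs one step of subspace iteration. Both restart from $\mathbf A_0=\mathbf I$ at each trial rank and return the last $\mathbf B_k$. As in [3], we measure the error at this low-rank matrix, since it is always zero at $\mathbf A_{k+1}$. A residual of spectral norm at most $1/2$ has Frobenius norm at most $\sqrt n/2$. Hence our results cover the tolerances $0.01$ and $0.001$ of [4] in either norm.

**Lemma 1.** *Every projection method satisfies $\|\mathbf B_k\|_F^2\le\|\mathbf A_0\|_F^2+kn$.*

*Proof.* We have $\|\mathbf B_k\|_F\le\|\mathbf A_k\|_F$ and $\|\mathbf A_{k+1}\|_F^2\le n+\|\mathbf B_k\|_F^2$. □

**Lemma 2.** *Let $\mathbf A$ be a completion. If $\mathbf A_0=\mathbf I$ and every $\mathbf Q_k$ spans the column space of $\mathbf A$, then $\sum_k\operatorname{err}(\mathbf B_k)^2\le\|\mathbf A-\mathbf I\|_F^2$.*

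*Proof.* The projection fixes $\mathbf A$, so

$$\|\mathbf A_k-\mathbf A\|_F^2\ge\|\mathbf B_k-\mathbf A\|_F^2=\operatorname{err}(\mathbf B_k)^2+\|\mathbf A_{k+1}-\mathbf A\|_F^2.$$

Sum over $k$. □

### B. The proposed instance

Throughout, $\log$ has base 2. Fix $\delta\in(0,1/3)$, and put $a=\lceil7/\delta\rceil\ge22$ and $C=3a^2$. We assume:

**H1:** $n$ is large enough that $\log n\ge4^a$.

**H2:** $\ell$ is an integer with $\log n\le\ell\le n^{1/C}$.

Let $m$ be the largest integer with $\ell^{3am}\le n$. Define

$$g=\ell^m,\quad D=\ell^a,\quad T=\ell^3D,\quad h=\lceil a\log g\rceil,\quad S=\Big\lceil\frac{2\ell+3}{\log g}\Big\rceil,\quad L=Sh.$$

By H2, $m\ge a$ and $3a\log g\le\ell$. Therefore

$$g^{3a}\le n<g^{3a+3},\qquad L\le2a(2\ell+3+\log g)\le6a\ell<\ell^2. \tag{3}$$

There are *levels* $0,\dots,L$, each with $D$ *slots*, so there are at most $\ell^2D$ slots. Each slot has its own $T$ Boolean variables. A *type* selects one of the $2T$ literals in every slot. Let $Z$ be the set of types and $\mu$ the uniform measure on $Z$.

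Two types are *linked* at a slot if they select opposite literals there. Let $y_k(z,z')$ be the number of links on level $k$, and set

$$\Phi(z,z')=1-\sum_{k=0}^L(-2)^k\,y_k(z,z'). \tag{4}$$

This function is symmetric, and $\Phi(z,z)=1$.

Draw $z_1,\dots,z_n$ independently from $\mu$. For $i\ne j$, **user $i$ caches $X_j$ if and only if $\Phi(z_i,z_j)\ne0$.** The side information is symmetric.

**Lemma 3.** *The integer matrix $\mathbf A=(\Phi(z_i,z_j))_{i,j}$ is a completion of rank at most $\ell^C$ over every field. Its entries have magnitude at most $2^{C\ell}$.*

*Proof.* It is a completion by construction. The indicator of a link at a slot is the sum, over the $2T$ literals $x$, of $1[z\text{ selects }x]\cdot1[z'\text{ selects }\neg x]$. So $\mathbf A$ is a sum of at most $1+2T\ell^2D\le\ell^C$ outer products of integer vectors. Also, $|\Phi|\le1+D2^{L+1}\le2^{C\ell}$ by (3). □

## III. Convergence Analysis of the Algorithms

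Our main result says that the large entries of $\mathbf A$ cannot be avoided.

**Theorem 1.** *Under H1–H2, the following holds with probability at least $1-e^{-n/256}$. Every $\mathbf M\in\mathbb R^{n\times n}$ with*

$$\operatorname{err}(\mathbf M)\le\sqrt n/2\qquad\text{and}\qquad\max_{i,j}|M_{ij}|\le2^\ell$$

*has rank greater than $n^{1/3-\delta}$.*

The Appendix proves Theorem 1. Its consequence for the algorithms is the following.

**Theorem 2.** *Assume H1–H2, and fix an instance for which the conclusion of Theorem 1 holds.*

*(a) Consider any projection method with $\|\mathbf A_0\|_F\le2^{\ell-1}$, such as AP or QRS. If $k\le2^{\ell-1}$ and $\operatorname{err}(\mathbf B_k)\le\sqrt n/2$, then $\operatorname{rank}(\mathbf B_k)>n^{1/3-\delta}$.*

*(b) For every $\epsilon>0$, some projection method with $\mathbf A_0=\mathbf I$ has $\operatorname{rank}(\mathbf B_k)\le\ell^C$ and $\operatorname{err}(\mathbf B_k)\le\epsilon$ for some $k\le2^{(2C+2)\ell}/\epsilon^2$.*

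*Proof.* In (a), Lemma 1 and $n\le2^\ell$ give $\|\mathbf B_k\|_F\le2^\ell$, so Theorem 1 applies. In (b), Lemma 3 gives $\|\mathbf A-\mathbf I\|_F\le2^{(C+1)\ell}$, so Lemma 2 applies. □

For large $n$, two choices of $\ell$ give the statements in the abstract.

| $\ell$ | Minrank over every field | Iterations needed for rank $\le n^{1/3-\delta}$ and error $\le\sqrt n/2$ |
|---|---|---|
| $\lfloor n^{\delta/C}\rfloor$ | at most $n^\delta$ | more than $2^{n^{\delta/(2C)}}$ |
| $\lceil\log^2n\rceil$ | $O(\log^{2C}n)$ | more than $\frac12n^{\log n}$ |

Theorem 2 also limits linear rates of the kind studied in [4]. Suppose that a run from $\mathbf I$ at rank at most $n^{1/3-\delta}$ satisfies $\|\mathbf A-\mathbf B_k\|_F\le\lambda^k\|\mathbf A-\mathbf I\|_F$. At $k=2^{\ell-1}$ the left side exceeds 1. This forces $1-\lambda\le(C+1)\ell\,2^{1-\ell}$.

## IV. Conclusion

An instance can have a very short index code, even a binary one, while all its low-rank approximate completions over $\mathbb R$ lie very far from the identity. Iteration (2) moves too slowly to reach them, however its subspace is chosen. Theorem 1 also applies to methods whose iterates grow faster, but for them it only forces large entries in the output.

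The results are worst-case and asymptotic. They do not address the independently drawn caches simulated in [3], [4]. We do not know whether the exponent $1/3$ can be raised to 1.

## Appendix: Proof of Theorem 1

Put

$$J=am,\qquad\eta=g^{-a},\qquad R=g^{a-20}.$$

By (3), $R>n^{1/3-7/(a+1)}\ge n^{1/3-\delta}$. It therefore suffices to exclude rank at most $R$. From H1–H2 we have

$$3m\le J\le\ell/4,\qquad4^J\le g,\qquad D^{-m}=\ell^{-J}=\eta,\qquad2^{-h}\le\eta. \tag{5}$$

For a matrix $N$, write $\gamma_2(N)\le b$ if $N(z,z')=\langle u(z),v(z')\rangle$ for vectors of squared length at most $b$. This implies $|N(z,z')|\le b$. By taking tensor squares, it also implies $\gamma_2(N^2)\le b^2$, where $N^2$ is the entrywise square.

Parts A–C prove a lower bound on the whole set $Z$. Part D transfers it to the $n$ users.

### A. Switching off the upper levels

Let $\xi$ be a uniformly random truth assignment to all variables. For $0\le s\le S$, let $Z_s$ be the set of types whose literals on all levels above $sh$ are true under $\xi$. Thus $Z_S=Z$, and two types in $Z_s$ have no link above level $sh$.

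Let $\mu_s$ be the uniform measure on $Z_s$. Write $\mu_s^2(f)$ for the mean of $f$ under $\mu_s\times\mu_s$. Given $\xi$ above level $sh$, the average of $\mu_{s-1}$ is $\mu_s$.

**Lemma 4.** *Let $r\le s$ and condition on $\xi$ above level $sh$. Let $H$ be the set of pairs with at most $J$ links, none of them above level $rh$. For every fixed $f:Z_s^2\to[0,1]$,*

$$\mathbb E_\xi\,\mu_r^2(f)\le\eta+2^J\mu_s^2(f1_H).$$

*Proof.* The average of $\mu_r\times\mu_r$ has a density with respect to $\mu_s\times\mu_s$. This density is a product over the slots on levels $rh+1,\dots,sh$. A slot contributes 2 if the two literals are equal, 0 if they are opposite, and 1 otherwise.

Call a pair *exceptional* if its types use the same variable in at least $J$ slots. Under $\mu_r\times\mu_r$ the selected variables are independent and uniform. So exceptional pairs have probability at most $(\ell^2D/T)^J=\eta$. On all other pairs, the density is at most $2^J1_H$. □

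### B. Interpolation from the known zeros

Fix $s\ge1$, fix $\xi$ above level $K=sh$, and let $f:Z_s^2\to[0,1]$ satisfy $\gamma_2(f)\le1$. The *pattern* of a pair is $y=(y_0,\dots,y_K)$. Let $p(y)$ be the mean of $f$ over the pairs in $Z_s^2$ with pattern $y$.

We use multi-index notation: $|\alpha|=\sum_k|\alpha_k|$ and $\binom y\alpha=\prod_k\binom{y_k}{\alpha_k}$. The symbol $\Delta^\alpha$ denotes the mixed forward difference.

**Lemma 5.** *If $|\alpha|\le J$, then $|\Delta^\alpha p(0)|\le(\ell/D)^{|\alpha|}$.*

*Proof.* First consider one level. Let $G_j$ be the operator that averages a function over all selections having exactly $j$ links with a given selection. The linked slots form a uniformly random $j$-subset $U$ of the $D$ slots.

On one slot, choose an orthonormal basis consisting of the constant function and mean-zero functions that are even or odd under negation. A link multiplies a nonconstant basis function by its parity $\pm1$. Averaging over the unlinked literals multiplies it by its parity times $\kappa=-1/(2T-1)$.

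The tensor products of these functions form an orthonormal eigenbasis common to all $G_j$. If the nonconstant factors occupy a set $X$ of slots, the eigenvalue is, up to a sign independent of $j$,

$$\varphi(j)=\mathbb E\,\kappa^{|X\setminus U|}=\sum_{X'\subseteq X}\kappa^{|X\setminus X'|}(1-\kappa)^{|X'|}\binom j{|X'|}\Big/\binom D{|X'|}.$$

This is a polynomial in $j$ of degree at most $|X|$.

Let $1\le i\le J$. If $|X|<i$, then $\Delta^i\varphi(0)=0$. If $|X|\ge i$ and $j\le i$, then $\Pr[X\cap U=X']\le(i/D)^{|X'|}$ gives

$$|\varphi(j)|\le(|\kappa|+i/D)^{|X|}\le(2i/D)^i.$$

Hence the $i$th difference of $G_j$ at $j=0$ has operator norm at most $(4i/D)^i\le(\ell/D)^i$. Also $\|G_0\|\le1$.

Now write $f(z,z')=\sum_cu_c(z)v_c(z')$ with $\sum_cu_c(z)^2\le1$ and $\sum_cv_c(z')^2\le1$. Given the pattern, the levels are independent. Thus, in $L^2(\mu_s)$,

$$p(y)=\sum_c\langle u_c,(G_{y_0}\otimes\cdots\otimes G_{y_K}\otimes E)v_c\rangle,$$

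where $E$ averages over the levels above $K$. Differences act factor by factor, and $\sum_c\|u_c\|\|v_c\|\le1$. The claim follows. □

**Lemma 6.** *Let $\zeta=\mu_s^2(f1_{\Phi=0})$. If a pattern $y$ has $|y|\le J$ and vanishes above level $K-h$, then $p(y)\le g^{14}(\zeta+\eta)$.*

*Proof.* We approximate $p$ by a polynomial, show that this polynomial is small on the hyperplane $\Phi=0$, and show that $y$ is very close to this hyperplane.

Define

$$P(x)=\sum_{|\alpha|<m}\Delta^\alpha p(0)\binom x\alpha.$$

For a pattern $x$, Newton's formula expresses $p(x)$ as the same sum taken over all $\alpha\le x$. Moreover, $\sum_\alpha\binom x\alpha=2^{|x|}$. So Lemma 5 and (5) give

$$|p(x)-P(x)|\le2^J(\ell/D)^m\le g^2\eta\qquad\text{if }|x|\le J. \tag{6}$$

Let $e_0,\dots,e_K$ be the unit vectors. Put $d_k=2e_k+e_{k+1}$ for $k<K$, and

$$x(t)=e_0+\sum_{k<K}t_kd_k,\qquad W(t)=P(x(t)).$$

Suppose $t$ is a nonnegative integer vector with $|t|<m$. Then $x=x(t)$ is a pattern with $|x|\le3m-2$, and $\Phi=0$ on this pattern by (4). Its probability is

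$$\prod_{k\le K}\binom D{x_k}(2T)^{-x_k}\Big(1-\frac1{2T}\Big)^{D-x_k}\ge\frac12(2\ell^3|x|)^{-|x|}\ge g^{-12}.$$

Since $f\ge0$, we get $p(x)\le g^{12}\zeta$. By (6), $|W(t)|\le g^{12}(\zeta+\eta)$ at all such $t$. It follows that

$$|\Delta^\beta W(0)|\le2^mg^{12}(\zeta+\eta)\qquad\text{for }|\beta|<m.$$

For real $w$ we have $|\binom wj|\le\binom{|w|+j-1}j$, and hence $\sum_j|\binom wj|2^{-j}\le2^{|w|}$. Thus $\sum_{|\beta|<m}|\binom t\beta|\le2^{m+|t|}$ for every real vector $t$. Since $W$ has degree less than $m$, its Newton expansion gives, for all real $t$ with $|t|\le J+1$,

$$|W(t)|\le2^{2m+J+1}g^{12}(\zeta+\eta)\le g^{13}(\zeta+\eta). \tag{7}$$

Iterating $e_k=\frac12d_k-\frac12e_{k+1}$ gives

$$e_k=\frac12\sum_{j=k}^{K-1}\Big(-\frac12\Big)^{j-k}d_j+\Big(-\frac12\Big)^{K-k}e_K.$$

Apply this to $y-e_0$, which is supported on levels at most $K-h$. We obtain $x(t)=y-\theta e_K$ for some $t$ and $\theta$ with

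$$|t|\le J+1,\qquad|\theta|\le(J+1)2^{-h}\le(J+1)\eta\le1.$$

Because $y_K=0$, only terms with $\alpha_K\ge1$ contribute to $P(y-\theta e_K)-P(y)$. In these terms $|\binom{-\theta}{\alpha_K}|\le|\theta|$ and $|\Delta^\alpha p(0)|\le1$. Therefore

$$|W(t)-P(y)|\le m2^J|\theta|\le g^2\eta. \tag{8}$$

Combining (6)–(8) gives $p(y)\le g^{13}(\zeta+\eta)+2g^2\eta\le g^{14}(\zeta+\eta)$. □

### C. The lower bound on the set of all types

**Lemma 7.** *Let $Y\subseteq Z$. Let $N:Y^2\to\mathbb R$ have rank at most $R$, with $\gamma_2(N)\le4^\ell$ and $N(z,z)\ge1/4$ on $Y$. Suppose that*

$$V=\{(z,z')\in Y^2:\ \Phi(z,z')=0,\ |N(z,z')|>\sqrt\eta\}$$

*satisfies $\mu^2(V)\le\eta$. Then $\mu(Y)<1/4$.*

*Proof.* Put $b_s=g^s/8$. For $s=S,\dots,0$ we construct sets $Y_s\subseteq Y\cap Z_s$, depending only on $\xi$ above level $sh$. They will satisfy $\gamma_2(N|_{Y_s^2})\le b_s$ and, for $s\ge1$,

$$\mathbb E\,\mu_{s-1}(Y_{s-1})\ge\mathbb E\,\mu_s(Y_s)-2/g. \tag{9}$$

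Since $b_S\ge4^\ell$, we may start with $Y_S=Y$.

Suppose $Y_s$ has been constructed and $s\ge1$. Let $\tilde N$ equal $N/b_s$ on $Y_s^2$ and zero on the rest of $Z_s^2$. Let $f=\tilde N^2$. Then $0\le f\le1$ and $\gamma_2(f)\le1$.

Since $b_s\ge1$, the quantity $\zeta$ of Lemma 6 is at most $\eta+\mu_s^2(V)$. Lemma 4, applied to $1_V$ with indices $s\le S$, gives $\mathbb E\,\mu_s^2(V)\le(1+2^J)\eta$. Hence $\mathbb E\,\zeta+\eta\le g\eta$.

Let $\psi=\mu_{s-1}^2(f)$. Apply Lemma 4 with indices $s-1\le s$, and bound the mean of $f$ on each pattern in $H$ by Lemma 6. This gives

$$\mathbb E\,\psi\le\eta+2^Jg^{14}(\mathbb E\,\zeta+\eta)\le g^{16}\eta. \tag{10}$$

We now use the rank. As a kernel on $L^2(\mu_{s-1})$, the restriction of $\tilde N$ to $Z_{s-1}^2$ has at most $R$ nonzero singular values. Their squares sum to $\psi$, so their sum is at most $\sqrt{R\psi}$. Splitting each singular value evenly between its two singular functions gives $\tilde N(z,z')=\langle u(z),v(z')\rangle$ on $Z_{s-1}^2$. The means of $\|u\|^2$ and $\|v\|^2$ under $\mu_{s-1}$ are at most $\sqrt{R\psi}$.

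Let $Y_{s-1}$ consist of the $z\in Y_s\cap Z_{s-1}$ with $\|u(z)\|^2\le1/g$ and $\|v(z)\|^2\le1/g$. Then $\gamma_2(N|_{Y_{s-1}^2})\le b_s/g=b_{s-1}$. By Markov's inequality, the discarded set has $\mu_{s-1}$-measure at most $2g\sqrt{R\psi}$. By Jensen's inequality and (10), its expected measure is at most

$$2g\sqrt{Rg^{16}\eta}=2/g.$$

Since $\mathbb E\,\mu_{s-1}(Y_s)=\mathbb E\,\mu_s(Y_s)$, this proves (9).

Finally, $Y_0$ is empty, since a point of $Y_0$ would satisfy $1/4\le N(z,z)\le b_0=1/8$. Summing (9) gives $\mu(Y)\le2S/g\le2\ell^2/g<1/4$. □

### D. Passing to $n$ users

A *label* is a pair $(u,v)$ of vectors in $(2^{-4\ell}\mathbb Z)^R$ with $\|u\|,\|v\|\le2^\ell$ and $\langle u,v\rangle\ge1/4$. The set $\Lambda$ of labels satisfies $1+|\Lambda|\le2^{2R(5\ell+2)}\le e^{8\ell R}$.

Define a graph on $Z\times\Lambda$ by joining $(z,u,v)$ and $(z',u',v')$ when

$$\Phi(z,z')=0\quad\text{and}\quad\max\{|\langle u,v'\rangle|,|\langle u',v\rangle|\}>\sqrt\eta.$$

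Adjacent vertices have different types. Set $q=16\ell R/\eta$. Since $n\ge g^{3a}$,

$$4q/\eta\le n/16,\qquad9\ell Rq\le n/256. \tag{11}$$

**Lemma 8.** *One can assign to every $F\subseteq Z\times\Lambda$ a set $Y(F)\subseteq Z$ with $\mu(Y(F))<1/4$ so that the following holds. Every $I\subseteq Z\times\Lambda$ has a subset $F$ of size at most $q$ such that each member of $I$ has its type in $Y(F)$ or has a neighbor in $F$.*

*Proof.* For $\mathcal C\subseteq Z\times\Lambda$, let $\mathcal C(z)$ be the set of labels paired with $z$. Give each vertex of $\mathcal C$ of type $z$ the weight $\mu(z)/|\mathcal C(z)|$. Fix an order on $Z\times\Lambda$.

Given $I$, start with $\mathcal C=Z\times\Lambda$ and $F=\emptyset$. While some vertex of $\mathcal C$ has neighbors in $\mathcal C$ of total weight above $\eta$, take the first such vertex $x$.

- If $x\in I$, add $x$ to $F$ and delete its neighbors from $\mathcal C$.
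- Otherwise, delete $x$ from $\mathcal C$.

The weights are recomputed after each step. Every step deletes a vertex, so the procedure stops.

The potential $\sum_z\mu(z)\ln(1+|\mathcal C(z)|)$ lies in $[0,8\ell R]$ and never increases. Deleting $j$ out of $k$ labels lowers $\ln(1+k)$ by at least $j/(2k)$. So each addition to $F$ lowers the potential by at least $\eta/2$, and $|F|\le q$.

An examined vertex belongs to $I$ exactly when it belongs to the final $F$. Hence running the procedure with $F$ in place of $I$ produces the same $\mathcal C$. For an arbitrary $F$, define $Y(F)=\{z:\mathcal C(z)\ne\emptyset\}$ using the run with input $F$. A member of $I$ is deleted only as a neighbor of $F$, which gives the stated property.

It remains to bound $\mu(Y(F))$. For each $z\in Y(F)$, independently choose a uniform label $(u(z),v(z))\in\mathcal C(z)$. By the stopping rule, the expected $\mu^2$-measure of pairs whose chosen vertices are adjacent is at most $\eta$. Fix a choice for which this measure is at most $\eta$. Lemma 7, applied to $N(z,z')=\langle u(z),v(z')\rangle$, gives $\mu(Y(F))<1/4$. □

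*Proof of Theorem 1.* For a set $\Gamma\subseteq[n]\times\Lambda$ of size at most $q$, put $F_\Gamma=\{(z_i,\sigma):(i,\sigma)\in\Gamma\}$. Let $\mathcal E$ be the event that, for some such $\Gamma$, at least $3n/8$ users have their type in $Y(F_\Gamma)$.

We first bound $\Pr[\mathcal E]$. Fix $\Gamma$ and condition on the types of the at most $q\le n/16$ users named in it. Then $Y(F_\Gamma)$ is fixed and has measure below $1/4$. By Hoeffding's inequality, it contains the types of at least $5n/16$ other users with probability at most $e^{-n/128}$. There are at most $(1+n|\Lambda|)^q\le e^{9\ell Rq}$ choices of $\Gamma$. By (11), $\Pr[\mathcal E]\le e^{-n/256}$.

Now suppose that $\mathbf M$ has rank at most $R$, entries of magnitude at most $2^\ell$, and $\operatorname{err}(\mathbf M)^2\le n/4$. We show that $\mathcal E$ occurs. Call user $i$ *good* if

$$M_{ii}\ge\frac13\qquad\text{and}\qquad\sum_{j\ne i:\ (i,j)\in\Omega}(M_{ij}^2+M_{ji}^2)\le1.$$

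Let $\epsilon_1^2$ and $\epsilon_2^2$ be the diagonal and off-diagonal parts of $\operatorname{err}(\mathbf M)^2$. Since $\Omega$ is symmetric, at most $\frac94\epsilon_1^2+2\epsilon_2^2\le9n/16$ users fail to be good.

The largest singular value of $\mathbf M$ is at most $n2^\ell\le4^\ell$. The SVD therefore gives $M_{ij}=\langle u_i,v_j\rangle$ with vectors in $\mathbb R^R$ of length at most $2^\ell$. Round all coordinates toward zero to multiples of $2^{-4\ell}$. Each inner product changes by at most

$$2\sqrt R\,2^{-3\ell}\le\sqrt\eta/2\le1/12.$$

Every good user $i$ thus receives a label $\sigma_i\in\Lambda$. Let $I=\{(z_i,\sigma_i):i\text{ is good}\}$.

If $(z_i,\sigma_i)$ and $(z_j,\sigma_j)$ are adjacent, then $i\ne j$, $(i,j)\in\Omega$, and $M_{ij}^2+M_{ji}^2>\eta/4$. For a fixed good user $j$, this happens for at most $4/\eta$ good users $i$.

Take $F\subseteq I$ from Lemma 8. It equals $F_\Gamma$ for some $\Gamma$ of size at most $q$. By (11), at most $4q/\eta\le n/16$ good users have a neighbor in $F$. The remaining good users number at least $7n/16-n/16=3n/8$, and their types lie in $Y(F)$. So $\mathcal E$ occurs, which completes the proof. □
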